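\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\PSD}{\mathcal{S}_+}
\newcommand{\rankpsd}{\textup{rank}_{\textup{psd}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cle}{\trianglelefteq}
\newcommand{\cge}{\trianglerighteq}
\newcommand{\dep}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{problem}[theorem]{Problem}

\title{Positive Semidefinite Rank in the Johnson Scheme}
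\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $M$ be any nonnegative matrix, indexed by the $\lfloor n/2\rfloor$-subsets of an $n$-set, whose entries $h(|I\cap J|)$ depend only on the size of the intersection. We determine the logarithm of the positive semidefinite rank of $M$ up to an absolute constant factor and an additive term $O(\log^2 n)$. The answer involves three features of the interpolating polynomial $h$: its degree, the location of the real points where it is negative, and how close it comes to having a simple zero at an integer. This answers, for this scheme, a question of Fawzi, Gouveia, Parrilo, Robinson and Thomas. We also show that factorizations respecting the symmetry of $M$ can need size $\exp(\Omega(\sqrt n))$ when the psd rank is only $n^{O(\log n)}$.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

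The \emph{positive semidefinite rank} (\emph{psd rank}) of a nonnegative matrix $M$ is the least $r$ such that $M_{ij}=\tr(A_iB_j)$ for some real psd matrices $A_i,B_j$ of size $r$. It measures the size of semidefinite descriptions of convex sets \cite{GPT13}, and it is hard to estimate even for very structured matrices. The usual rank of a matrix in the Bose--Mesner algebra of an association scheme can be read off from a short list of eigenvalues. Fawzi, Gouveia, Parrilo, Robinson and Thomas, starting from the Johnson scheme $J(n,\lfloor n/2\rfloor)$, asked whether the symmetry of such matrices also leads to nontrivial bounds on their psd rank \cite[Problem 9.3]{FGPRT}.

In this paper we give nearly matching upper and lower bounds for every nonnegative matrix in the algebra of that scheme. Throughout, $n\ge 2$ and $k=\lfloor n/2\rfloor$. A nonzero nonnegative matrix in the algebra has the form
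\[
M_h=\big(h(|I\cap J|)\big)_{I,J\subseteq[n],\ |I|=|J|=k}
\]
for a unique nonzero polynomial $h$ of degree $d\le k$ that is nonnegative on $\{0,\dots,k\}$. Write $\|h\|$ for the largest entry of $M_h$, and $\dep{a}=\min(a,k-a)$ for the distance from $a\in[0,k]$ to the nearer endpoint. Put
\[
\ell(h)=\sup\{\dep{a}: a\in[0,k] \text{ real},\ h(a)<0\},
\qquad
G_j(h)=\frac{h'(j)^2}{h(j)\,\|h\|}\quad(j=0,\dots,k).
\]
Here $\ell(h)=0$ if $h\geq0$ on $[0,k]$. We set $G_j=0$ if $h'(j)=0$, and $G_j=\infty$ if $j$ is a simple zero. Finally, let
\begin{equation}\label{eq:Gamma}
\Gamma(h)=\max\left\{\binom nd,\ \ 2^{\ell(h)},\ \ \max_{0\le j\le k}\ \min\left(\binom n{\dep j},\,G_j(h)\right)\right\}.
\end{equation}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that, for all $n$ and all $h$ as above,
\[
c\,\Gamma(h)^c\ \le\ \rankpsd(M_h)\ \le\ \big(n^{\log n}\,\Gamma(h)\big)^C .
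\]
\end{theorem}

The entries of $M_h$ are arbitrary nonnegative reals. When $\Gamma(h)\ge n^{\log n}$, the theorem determines the psd rank up to a constant factor in the exponent. Below that threshold the factor $n^{\log n}$ matters. In particular, the theorem does not give the exact psd rank of the matrix $(|I\cap J|)$, which is the subject of \cite[Problem 9.2]{FGPRT}.

The first term of \eqref{eq:Gamma} reflects the usual rank. The second is unaffected by how small the negative values of $h$ are. The third is sensitive to very small entries of $M_h$. Both effects are already visible for quadratics.

\begin{corollary}\label{cor:quad}
Let $j$ be an integer with $\log^2n\le j\le k/2-1$, and let $h(t)=(t-j)(t-j-1)+\varepsilon$. If $\varepsilon\ge1/4$, then $\rankpsd(M_h)\le n+1$. If $0\le\varepsilon<1/4$, then, with absolute implied constants,
\[
\log\rankpsd(M_h)=\Theta\Big(\min\big\{\,j\log(n/j),\ \ j+\log(1/\varepsilon)\,\big\}\Big).
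\]
\end{corollary}

Theorem~\ref{thm:main} is a counterpart, for psd rank, of Razborov's classification of symmetric predicates by quantum communication complexity \cite{Raz03}. The role of negative values between the integers goes back to Grigoriev's degree bound for the knapsack problem \cite{Gri01}; see also \cite{LPWY}. Lee, Raghavendra and Steurer \cite{LRS15} converted such degree bounds into bounds on psd rank. Exponential bounds for matching and for constraint satisfaction were obtained recently in \cite{OAI26,KL26,PP26}. These estimates depend on the amount by which a separating functional is violated, so they do not give the term $2^{\ell(h)}$, which must hold however small that amount is. The need for such uniform bounds was raised for nonnegative rank by Hrube\v{s} \cite{Hru20}. We obtain the one we need by averaging against signed weights, a device also used in Sheshadri's lower bounds for Lov\'asz--Schrijver proofs \cite{She26}.

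The third term is a different obstruction. A nonnegative function $g$ on the real line satisfies Glaeser's inequality $g'^2\le 2g\sup|g''|$ \cite{Gla63}. We show that a small psd factorization forces an inequality of this shape, even though $h$ need only be nonnegative at integers. The upper bound then says that, up to the factor $n^{O(\log n)}$, there are no further obstructions. Its proof uses hashing, as do the non-symmetric linear lifts of \cite{KPT12}, and it must break the symmetry of $M_h$ (Example~\ref{ex:sym}).

\subsection{Paper outline}
Section~\ref{sec:def} fixes notation and treats the first term of \eqref{eq:Gamma}. Section~\ref{sec:zeros} proves the lower bound for the third term, and Section~\ref{sec:neg} proves it for the second. The factorizations are constructed in Section~\ref{sec:upper}. These three sections are independent of one another. Section~\ref{sec:ex} contains examples, and Section~\ref{sec:open} lists what remains open.

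\section{Definitions and first properties}\label{sec:def}

\subsection{Notation}
We write $\PSD^r$ for the cone of real psd matrices of size $r$, and $\langle A,B\rangle=\tr(A^TB)$. Psd rank is subadditive, is submultiplicative under entrywise products, and does not increase on passing to a submatrix. Moreover $\rank M\le\rankpsd(M)^2$, and the entrywise square of a real matrix of rank $r$ has psd rank at most $r$; see \cite[Section 2]{FGPRT}.

Logarithms are natural. Expectations and $L^2$ norms on finite sets refer to the uniform probability measure. We use freely that $\binom n{\le i+i'}\le\binom n{\le i}\binom n{\le i'}$, and that
\[
2^i\le (n/i)^i\le\binom ni\le\binom n{\le i}\le(3n/i)^i\le (n/i)^{3i}\qquad(1\le i\le n/2).
\]

We identify $\{0,1\}^m$ with $\{\pm1\}^m$ and with the subsets of $[m]$, and write $\chi_T$ for the characters. A matrix-valued function on the cube is \emph{$D$-sos} if it equals $F^TF$ for a matrix polynomial $F$ of degree at most $D$, with any number of rows.

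\subsection{The usual rank}

\begin{proposition}\label{prop:rank}
We have $\rankpsd(M_h)\ge\frac12\binom nd^{1/4}$.
\end{proposition}

\begin{proof}
Let $W_i$ be the inclusion matrix of $i$-sets versus $k$-sets. For $i\le k$ it has rank $\binom ni$, and the row spaces increase with $i$ \cite[Chapter 6]{GM16}. The entries of $W_i^TW_i$ are $\binom{|I\cap J|}{i}$. So $M_h$ is a nonzero multiple of $W_d^TW_d$ plus a matrix of rank at most $\binom n{d-1}$. Hence
\[
\rank M_h\ge\binom nd-\binom n{d-1}\ge\frac1{d+1}\binom nd\ge\frac12\binom nd^{1/2}.\qedhere
\]
\end{proof}

\section{Nearly simple zeros}\label{sec:zeros}

We first work on a grid $[N]^m$. For $x,y\in[N]^m$, let $\Delta(x,y)\subseteq[m]$ be the set of coordinates in which they differ.

\subsection{From linear dependences to polynomials}
Let $\Psi:[N]^m\to\RR^p$. Call $c:[N]^m\to\RR$ a \emph{$D$-dependence} of $\Psi$ if
\[
\sum_{x:\,x_T=\alpha}c(x)\Psi(x)=0\qquad\text{for all $T\subseteq[m]$ with $|T|<m-D$ and all }\alpha\in[N]^T.
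\]
This is a system of at most $p\,2^mN^{m-D}$ linear equations. The use of parity in the next lemma comes from the rank method of Pitassi and Robere \cite{PR18}.

\begin{lemma}\label{lem:dep}
If $c$ is a $D$-dependence of $\Psi$ and $y\in[N]^m$, then the function
\[
R\longmapsto(-1)^{|R|}\sum_{x:\,\Delta(x,y)=R}c(x)\Psi(x)
\]
on subsets of $[m]$ has degree at most $D$.
\end{lemma}

\begin{proof}
Taking $\alpha=y_T$ shows that the sum, as a function of $R$, is orthogonal to $\one[R\cap T=\emptyset]$ whenever $|T|<m-D$. These functions span the polynomials of degree less than $m-D$. Multiplication by $(-1)^{|R|}$ exchanges $\chi_T$ and $\chi_{[m]\setminus T}$.
\end{proof}

\subsection{A discrete Glaeser inequality}

\begin{theorem}\label{thm:glaeser}
Let $m$ be a positive multiple of $4$ and $N\ge2^{32}$. Let $g$ be a polynomial of degree at most $m$ that is nonnegative on $\{0,\dots,m\}$. If the matrix $\big(g(|\Delta(x,y)|)\big)_{x,y\in[N]^m}$ has psd rank less than $N^{m/16}$, then
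\[
g'(m/2)^2\le N^{5m}\,g(m/2)\max_{0\le t\le m}g(t),
\]
where the maximum is over integers.
\end{theorem}

\begin{proof}
Let $A_x,B_y$ be a factorization of size $r<N^{m/16}$. Put $\phi(x)=A_x^{1/2}$ and $D=m/4$. We will extend $g$ to a polynomial in two variables that obeys a Cauchy--Schwarz inequality.

Consider the coefficient matrix of the system defining the $D$-dependences of $\phi$. Among its columns choose a basis of maximal volume for the column space, indexed by $Z\subseteq[N]^m$. Then $|Z|\le r^22^mN^{m-D}$. By Cramer's rule, each $x\notin Z$ has a $D$-dependence $c_x$ with $c_x(x)=1$ and $|c_x|\le1$. By Lemma~\ref{lem:dep},
\[
\phi_x(R')=(-1)^{|R'|}\sum_{x':\,\Delta(x',x)=R'}c_x(x')\phi(x')
\]
has degree at most $D$ in $R'$. Also $\phi_x(\emptyset)=\phi(x)$.

For $x\notin Z$, let $\Psi(x)$ list the $2^m$ matrices $\phi(x)\phi_x(R')^T$, and let $\Psi=0$ on $Z$. The functions on $[N]^m$ that sum to zero along every axis-parallel line form a space of dimension
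\[
(N-1)^m\ge 2^{-m}N^m>2\cdot4^mr^2N^{m-D}.
\]
So this space contains a nonzero $D$-dependence $c$ of $\Psi$ that vanishes on $Z$. Scale it so that $|c|\le1$ and $c(y)=1$ for some $y$. The line condition makes $c$ a $0$-dependence of the constant function $1$. Thus $(-1)^{|R|}\sum_{\Delta(x,y)=R}c(x)=1$ for every $R$. Define
\[
X(R,R')=(-1)^{|R|}\sum_{x:\,\Delta(x,y)=R}c(x)\,\big\langle B_y,\phi(x)\phi_x(R')^T\big\rangle .
\]
This has degree at most $D$ in each argument, and $X(R,\emptyset)=g(|R|)$. If $R$ and $R'$ are disjoint, every $x'$ that occurs has $\Delta(x',y)=R\cup R'$. In that case Cauchy--Schwarz gives
\[
|X(R,R')|\le N^{2m}\sqrt{g(|R|)\,g(|R|+|R'|)}.
\]

Average $X$ over disjoint pairs with $|R|=u$ and $|R'|=u'$. The monomial $\one[T\subseteq R]\one[T'\subseteq R']$ averages to zero if $T$ meets $T'$. Otherwise it averages to the ratio of falling factorials $(u)_{|T|}(u')_{|T'|}/(m)_{|T|+|T'|}$. So the average is a polynomial $Y(u,u')$ of total degree at most $2D=m/2$, and $Y(u,0)=g(u)$ identically.

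Put $j=m/2$, $Y_1(s)=Y(j,s)$ and $Y_2(s)=Y(j-s,s)$. Then $g'(j)=Y_1'(0)-Y_2'(0)$. Both $Y_1$ and $Y_2$ have degree at most $j$, and both are bounded by $N^{2m}\sqrt{g(j)\max g}$ at $s=0,\dots,j$. By Newton's forward difference formula, their derivatives at $0$ are at most $2^{j+1}$ times this bound. The claim follows since $2^{m+4}\le N^m$.
\end{proof}

\begin{corollary}\label{cor:zeros}
There is an absolute $c>0$ such that $\rankpsd(M_h)\ge c\min\big(\binom n{\dep j},G_j(h)\big)^c$ for all $j$.
\end{corollary}

\begin{proof}
Let $\theta$ be the logarithm of the minimum. We may assume $\theta>0$, so that $d\ge1$ and $\dep j\geq 1$. Put $u=\min(\dep j,\theta)$ and $N=\lceil2^{32}e^{\theta/u}\rceil$. Let $m$ be the largest multiple of $4$ with $m\le\epsilon u$, where $\epsilon$ is a small absolute constant. If $m<\max(d,4)$, then $u=O(d)$. Hence $\theta=O(\log\binom nd)$, and Proposition~\ref{prop:rank} suffices.

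Otherwise $m\ge\epsilon u/2$. Since $ue^{\theta/u}\le3n$, a small $\epsilon$ ensures that
\[
m\le2\dep j,\qquad mN\le k/2,\qquad 5m\log N<\theta .
\]
Restrict to subsets of $[2k]$. Complementing the column sets if necessary, assume $j\ge k/2$. Inside $[2k]$ choose disjoint sets $[m]\times[N]$, $C_0$, $C_1$, $C_2$, with $|C_0|=j-m/2$ and $|C_1|=|C_2|=k-j-m/2$. The $k$-sets
\[
I_x=\{(i,x_i):i\in[m]\}\cup C_0\cup C_1,\qquad J_y=\{(i,y_i):i\in[m]\}\cup C_0\cup C_2
\]
give the matrix of Theorem~\ref{thm:glaeser} for $g(t)=h(j+m/2-t)$. Its conclusion fails because $G_j(h)>N^{5m}$. Therefore $\rankpsd(M_h)\ge N^{m/16}\ge e^{\epsilon\theta/32}$.
\end{proof}

\section{Negative values between the integers}\label{sec:neg}

Since $h$ may be only barely negative, we cannot afford to approximate a factorization by a sum of squares. We need to turn it into one exactly.

\begin{theorem}\label{thm:exact}
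For every $\gamma\in(0,1)$ there are integers $K,m_0$ with the following property. Let $m\ge m_0$, $N=Km$, $r\le2^m$ and $A:\{\pm1\}^N\to\PSD^r$. Then there are an $m$-set $S\subseteq[N]$ and a function $\vartheta:\{\pm1\}^N\to\RR$ such that $\EE|\vartheta-1|\le4^{-m}$ and $z\mapsto\EE[\vartheta A\mid x_S=z]$ is $\gamma m$-sos.
\end{theorem}

The proof averages twice. The first average makes $A$ comparable to a sum of squares in the psd order, which disposes of its small eigenvalues. What is left is well conditioned, and so it can absorb the errors of the second average.

\subsection{Comparison with a sum of squares}
Call a subspace $\mathcal G$ of $L^2(\{\pm1\}^N;\RR^r)$ \emph{$\Lambda$-spread} if $|g(x)|^2\le\Lambda\|g\|^2$ for all $g\in\mathcal G$ and all $x$. The first lemma is a form of the reweighting in \cite{CLMMPS}.

\begin{lemma}\label{lem:weight}
If $\dim\mathcal V\le v$ and $0<\eta<1$, there is $\omega:\{\pm1\}^N\to[0,1]$ such that $\Pr[\omega\ne1]\le\eta$ and $\sqrt\omega\,\mathcal V$ is $(v/\eta)$-spread.
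\end{lemma}

\begin{proof}
Put $\Lambda=v/\eta$, and let $C(x)$ be the matrix of the form $g\mapsto|g(x)|^2$ in a basis of $\mathcal V$. For $\lambda>0$, minimize the coercive function $\log\det\Sigma+\Lambda\,\EE s$ over functions $s\ge0$, where $\Sigma=\lambda I+\EE[e^{-s}C]$. At a minimizer, $e^{-s(x)}\tr(C(x)\Sigma^{-1})\le\Lambda$, with equality where $s(x)>0$. The left side has mean at most $v$. Hence $\Pr[s>0]\le\eta$ and $e^{-s(x)}C(x)\preceq\Lambda\Sigma$. Let $\omega$ be a limit point of $e^{-s}$ as $\lambda\to0$.
\end{proof}

The second is the entropy argument behind the bound on quantum random access codes \cite{Nay99}.

\begin{lemma}\label{lem:entropy}
Let $\mathcal G\neq0$ be $\Lambda$-spread, and let $X_i$ be the compression to $\mathcal G$ of multiplication by $x_i$. Then $\sum_i\tr X_i^2\le2\dim\mathcal G\cdot\log\Lambda$.
\end{lemma}

\begin{proof}
Let the columns of $F(x)$ be an orthonormal basis of $\mathcal G$, and let $v=\dim\mathcal G$. Consider the state $\bigoplus_x2^{-N}F(x)^TF(x)/v$ on a classical register $x$ and a quantum register $E$. Its eigenvalues are at most $2^{-N}\Lambda/v$, and its marginal on $E$ is $I/v$. So the conditional von Neumann entropy satisfies $H(x|E)\ge N\log2-\log\Lambda$. The marginal on $(x_i,E)$ has blocks $(I\pm X_i)/(2v)$. Hence $H(x_i|E)\le\log2-\tr X_i^2/(2v)$. Strong subadditivity \cite{LR73} gives $H(x|E)\le\sum_iH(x_i|E)$, which proves the claim.
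\end{proof}

\begin{proposition}\label{prop:compare}
For every $\delta\in(0,1/2)$ there is an integer $R$ with the following property. Let $p\ge2/\delta$, $N=Rp$, $r\le2^p$ and $A:\{\pm1\}^N\to\PSD^r$. There are a $p$-set $S$ and $\omega:\{\pm1\}^N\to[0,1]$ with $\Pr[\omega\ne1]\le4^{-p}$ such that $Q(w)=\EE[\omega A\mid x_S=w]$ satisfies
\[
(1-\delta)^p\,Q(w)\preceq P(w)^TP(w)\preceq\beta(w)\,Q(w)\qquad\text{for all }w.
\]
Here $P$ is a matrix polynomial of degree at most $\delta p$ with $b\le r\binom p{\le\delta p}$ rows, and $\beta\ge0$ has mean $b$.
\end{proposition}

\begin{proof}
Put $D=\lfloor\delta p\rfloor$. The functions $\chi_TA^{1/2}v$, with $|T|<p-D$ and $v\in\RR^r$, span a space $\mathcal V$ of dimension at most $2^p(6R)^{p-D}$. Lemma~\ref{lem:weight} gives $\omega$ such that $\mathcal G=\sqrt\omega\,\mathcal V$ is $(48R)^p$-spread. We first find a $p$-set $S$ such that every $f$ supported on a subcube $\{x_S=w\}$ satisfies
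\begin{equation}\label{eq:far}
\dist(f,\mathcal G)^2\ge\Big(\frac{1-\delta}2\Big)^p\|f\|^2 .
\end{equation}

Let $\mathcal G'$ be any $\Lambda$-spread space, with orthogonal projection $\Pi$. Let $J$ be multiplication by $\one[x_i=\sigma]$. Let $\mathcal G'_{i,\sigma}$ be spanned by the eigenvectors of $J\Pi J$ with eigenvalue above $(1+\delta)/2$. This space has three properties.
\begin{itemize}
\item If $f=Jf$, then $\dist(f,\mathcal G')^2=\langle f,(I-J\Pi J)f\rangle\ge\frac{1-\delta}2\dist(f,\mathcal G'_{i,\sigma})^2$.
\item It is $2\Lambda$-spread. Indeed, each of its elements is $g=J\Pi g_1$ for some $g_1\in\mathcal G'_{i,\sigma}$, and $\|\Pi g_1\|^2=\langle g_1,g\rangle\le2\|g\|^2$.
\item We have $\sum_{i,\sigma}\dim\mathcal G'_{i,\sigma}\le2\delta^{-2}\dim\mathcal G'\cdot\log\Lambda$. This follows from Lemma~\ref{lem:entropy}, since $J\Pi J$ and $(I+\sigma X_i)/2$ have the same nonzero eigenvalues.
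\end{itemize}
Start with $\mathcal G$ and choose $p$ distinct coordinates in turn. On choosing $i$, replace each current space $\mathcal G'$ by the two spaces $\mathcal G'_{i,\pm1}$. All spaces that occur are $(96R)^p$-spread. By averaging over the unused coordinates, we can choose each $i$ so that the total dimension is multiplied by at most $\theta=2\delta^{-2}\log(96R)/(R-1)$. The final total is at most $\big(2(6R)^{1-\delta/2}\theta\big)^p$, which is less than $1$ for large $R$. So all the final spaces are zero, and \eqref{eq:far} follows.

Now put $\phi=(\omega A)^{1/2}$. Let $\mathcal K$ consist of the functions $\phi(x)\xi(x_S)$ with $\xi:\{\pm1\}^S\to\RR^r$. Let $\mathcal K_0\subseteq\mathcal G$ consist of those with $\deg\xi<p-D$. Take an orthonormal basis $g_1,\dots,g_b$ of $\mathcal K\cap\mathcal K_0^\perp$, so that $b\le r\binom p{\le D}$. Let the $a$-th row of $P(w)$ be
\[
\chi_S(w)\,\EE[g_a^T\phi\mid x_S=w].
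\]
Orthogonality to $\mathcal K_0$ says that $\deg P\le D$. Cauchy--Schwarz gives the upper bound, with $\beta(w)=\sum_a\EE[|g_a|^2\mid x_S=w]$. For the lower bound take $f=\one[x_S=w]\,\phi v$. Then $\|f\|^2=2^{-p}v^TQ(w)v$ and $|P(w)v|^2=4^p\dist(f,\mathcal K_0)^2$, so \eqref{eq:far} applies.
\end{proof}

\subsection{The second average}
Here $w\in\{\pm1\}^{m\times B}$ consists of $m$ blocks of $B$ variables. For uniformly random $y\in[B]^m$ put $z=(w_{1,y_1},\dots,w_{m,y_m})$. Approximations by low-degree squares, like the one below, are central in \c{}\cite{OAI26,KL26,PP26}. We include a proof of the version we need.

\begin{lemma}\label{lem:approx}
Let $G(w)\succeq0$ have Frobenius norm at most $1$ everywhere, and let $D\geq0$. With probability at least $3/4$ over $y$, the function $\EE[G\mid z]$ is within $2\cdot4^mB^{-D/4}$ of a $D$-sos function, in operator norm and for every $z$.
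\end{lemma}

\begin{proof}
First suppose there is one block. Let $G_i^\pm$ be the mean of $G$ given $w_i=\pm1$, and put
\[
a=\tfrac12\big((G_i^+)^{1/2}+(G_i^-)^{1/2}\big),\qquad b=\tfrac12\big((G_i^+)^{1/2}-(G_i^-)^{1/2}\big).
\]
Then $\EE G=a^2+b^2$ and $\widehat G(i)=ab+ba$. Write $\tau=\tr(a^2b^2)$. Since $a\succeq0$, we have $\|\widehat G(i)\|_F^2=2\tau+2\tr(abab)\ge2\tau$. Since $-a\preceq b\preceq a$, computing in an eigenbasis of $b$ gives $\tr b^4\le\tau$. Put $\kappa=\sqrt B$ and $G'_i=[a\ \ \sqrt\kappa\,b]^T[a\ \ \sqrt\kappa\,b]$. Then
\[
\|G_i'\|_F^2=\tr(a^2+\kappa b^2)^2\le\|\EE G\|_F^2+(\kappa-1)(\kappa+3)\tau\le\|\EE G\|_F^2+B\|\widehat G(i)\|_F^2 .
\]
By Parseval, $\EE_i\|G_i'\|_F^2\le\EE\|G\|_F^2$. Moreover $G_i^z=V^TG_i'V$ for $V^T=[I\ \ zB^{-1/4}I]$.

Apply this construction to one block after another, pointwise in the remaining blocks. We end with a constant psd matrix $G^y$, with blocks indexed by $T,T'\subseteq[m]$, such that $\EE_y\|G^y\|_F^2\le1$ and
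\[
\EE[G\mid z]=\sum_{T,T'}B^{-(|T|+|T'|)/4}\chi_T(z)\chi_{T'}(z)\,G^y_{T,T'} .
\]
With probability at least $3/4$ we have $\|G^y\|_F\le2$. Now keep only the terms with $|T|,|T'|\le D$.
\end{proof}

The next lemma makes the degree exactly small. It uses the same duality as Lemma~\ref{lem:dep}.

\begin{lemma}\label{lem:signed}
Let $\mathcal U$ be a space of real functions of $w$. With probability at least $3/4$ over $y$, there is a real function $\rho$ such that $\|\rho-1\|^2\le4\cdot2^mB^{-D}\dim\mathcal U$ and $\EE[\rho u\mid z]$ has degree at most $D$ for every $u\in\mathcal U$.
\end{lemma}

\begin{proof}
Multiply $\mathcal U$ by all monomials of degree less than $m-D$ that have at most one variable in each block. Let $\Pi$ project onto the span of these products, so that $\rank\Pi\le2^mB^{m-D}\dim\mathcal U$. The $B^m$ monomials $\chi^y=z_1\cdots z_m$ are orthonormal. Hence $\EE_y\|\Pi\chi^y\|^2\le2^mB^{-D}\dim\mathcal U$. Take $\rho=1-\chi^y\cdot\Pi\chi^y$. For $|T|>D$,
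\[
\EE[\rho\,u\,\chi_T(z)]=\big\langle\chi^y-\Pi\chi^y,\ u\,\chi_{[m]\setminus T}(z)\big\rangle=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Put $D=\lceil\gamma m/4\rceil$ and $p=Bm$, where $B$ is large in terms of $\gamma$. Then choose $\delta$, depending only on $B$ and $\gamma$, so that
\[
\delta p\le\gamma m/4,\qquad(1-\delta)^p\ge2^{-m},\qquad\binom p{\le\delta p}\le2^m .
\]
Apply Proposition~\ref{prop:compare}, so that $K=RB$ and $b\le4^m$. Arrange the $p$ selected variables $w$ in $m$ blocks.

The matrices $P(w)$ and $Q(w)$ have the same kernel. So $Q=P^THP$ for a symmetric $H(w)$ that is the identity on the orthogonal complement of the range of $P(w)$. We have $0\preceq H\preceq2^mI$. Put $\mu=32^{-m}$ and $\mathcal W=\{\beta\le32^m\}$. Then $H\succeq\mu I$ on $\mathcal W$, and the complement of $\mathcal W$ has measure at most $8^{-m}$.

Let $\psi(w)$ be the vector of monomials of degree at most $\delta p$. The matrix $G=\psi\psi^T\otimes(H-\mu\one_{\mathcal W}I)$ is psd and has Frobenius norm at most $8^m$. The entries of $\psi\psi^T\otimes H$ span a space $\mathcal U$ of dimension at most $64^m$. Choose $y$ for which Lemma~\ref{lem:approx} holds for $8^{-m}G$ and Lemma~\ref{lem:signed} holds for $\mathcal U$.

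Let $\psi'$ be the subvector of monomials that contain no variable of $z$. Then $\EE[\psi'\psi'^T\mid z]=I$, and therefore
\[
Y(z):=\EE[\rho\,\psi'\psi'^T\otimes H\mid z]=\Sigma(z)+\mu I+E(z),
\]
where $\Sigma$ is $D$-sos and
\[
\EE\|E\|_{\rm op}\le2\cdot32^mB^{-D/4}+4^m\|\rho-1\|+\mu4^{-m}\le\mu2^{-m}.
\]
The last inequality holds for large $B$, because $\|\rho-1\|^2\le4\cdot128^mB^{-D}$.

Since $Y$ has degree at most $D$, the error $E$ has degree at most $2D$. Its Fourier coefficients $E_T$ are symmetric, and their operator norms $e_T$ sum to at most $\mu$. The identity
\[
e_TI+\chi_TE_T=\tfrac14(1+\chi_T)^2(e_TI+E_T)+\tfrac14(1-\chi_T)^2(e_TI-E_T)
\]
now shows that $Y$ is $2D$-sos. Write $P(w)=(\psi'(w)^T\otimes I)\widetilde P(z)$ with $\deg\widetilde P\le\delta p$, and put $\vartheta=\rho\omega$. Then
\[
\EE[\vartheta A\mid z]=\EE[\rho\,Q\mid z]=\widetilde P^TY\widetilde P ,
\]
which is $\gamma m$-sos for large $m$. Finally $\EE|\vartheta-1|\le\|\rho-1\|+4^{-p}\le4^{-m}$.
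\end{proof}

\subsection{The lower bound}
We use Grigoriev's theorem \cite{Gri01} (see also \cite{LPWY}) in the following form. For real $a$, define a linear functional on functions of $z\in\{0,1\}^m$ by
\[
\pE_a\prod_{i\in T}z_i=\binom a{|T|}\Big/\binom m{|T|}.
\]
Then $\pE_ap^2\ge0$ whenever $\deg p\le\min(a,m-a)$. Direct calculation also gives $\pE_a[(|z|-a)p]=0$ whenever $\deg p<m$.

\begin{corollary}\label{cor:neg}
There is an absolute $c>0$ such that $\rankpsd(M_h)\ge c\,2^{c\,\ell(h)}$.
\end{corollary}

\begin{proof}
Let $a\in[0,k]$ with $h(a)<0$. Take $K$ from Theorem~\ref{thm:exact} with $\gamma=1/10$. Put $m=\lfloor(\dep a-1)/K\rfloor$ and $N=Km$. We may assume that $m$ is large and, by Proposition~\ref{prop:rank}, that $d\le m/2$.

Put $b=\lfloor a-m/2\rfloor$, so that $N-m\le b\le k-N$. Reserve $N$ pairs $\{i,i'\}$ in $[n]$. For $x\in\{0,1\}^N$, let $I_x$ contain $i$ if $x_i=1$ and $i'$ otherwise. For an $m$-set $S\subseteq[N]$, let $J_S$ contain the points $i\in S$. Complete these to $k$-sets using $b$ fixed common points and two further fixed disjoint sets. This takes $2k-b+N-m\le n$ points in all. The resulting submatrix of $M_h$ has entries $h(b+|x_S|)$.

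Suppose it has a factorization $\langle A(x),B_S\rangle$ of size less than $2^m$. Apply Theorem~\ref{thm:exact} to $A\oplus1$. For the resulting $S$, both $q(z)=\EE[\vartheta\mid x_S=z]$ and
\[
q(z)\,h(b+|z|)=\big\langle\EE[\vartheta A\mid x_S=z],B_S\big\rangle
\]
are $(m/10)$-sos. Let $\pE=\pE_{a-b}$. Positivity on $(1\pm\chi_T)^2$ gives $|\pE\chi_T|\le1$ for $|T|\le m/5$. The Fourier coefficients of $q-1$ are at most $4^{-m}$ in absolute value, so $\pE q\ge1-2^{-m}>0$. Since $\deg q+d<m$, we get
\[
0\le\pE\big[q\,h(b+|z|)\big]=h(a)\,\pE q<0,
\]
a contradiction.
\end{proof}

Proposition~\ref{prop:rank} and Corollaries~\ref{cor:zeros} and~\ref{cor:neg} prove the lower bound in Theorem~\ref{thm:main}.

\section{Construction of factorizations}\label{sec:upper}

In this section $n$ is large and $L=\log^2n+\log\Gamma(h)$. We must find a factorization of size $e^{O(L)}$. We work with functions of $z\in\{0,1\}^n$, where $z$ will be the incidence vector of the symmetric difference of $I$ and $J$.

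\subsection{Sparse sums of squares}
The \emph{cost} of a function $F(z)$ is the least size of a set of characters such that $F$ is a sum of squares of linear combinations of them. As in \cite{FSP16}, the cost bounds the psd rank of the matrix $(F(x\oplus y))$. Indeed, if $F=\chi^TG\chi$ with $G\succeq0$ and $\chi$ a vector of characters, then
\[
F(x\oplus y)=\big\langle\chi(x)\chi(x)^T,\ \textup{diag}(\chi(y))\,G\,\textup{diag}(\chi(y))\big\rangle .
\]
Call a function \emph{sparse} if it has $e^{O(L)}$ nonzero Fourier coefficients. Write $F\cge G$ if $F-G$ has cost $e^{O(L)}$. Write $|X|\cle P$ if $P\pm X\cge0$ for both signs.

Cost is subadditive and submultiplicative. So we may add $e^{O(L)}$ such relations with uniform constants, or multiply a bounded number of them. We also have the following rules.
\begin{itemize}
\item A psd quadratic form in $e^{O(L)}$ sparse functions is $\cge0$. So is any sparse $0/1$-valued function.
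\item If $|X|\cle P$ and $|Y|\cle Q$, then $|XY|\cle PQ$. To see this, expand $(P+X)(Q\pm Y)+(P-X)(Q\mp Y)$.
\item For sparse $X$ and a number $\epsilon>0$, the relations $|X|\cle\epsilon$ and $X^2\cle\epsilon^2$ are equivalent. One direction is the previous rule, and the other is $2\epsilon(\epsilon\pm X)=(\epsilon\pm X)^2+\epsilon^2-X^2$.
\end{itemize}
An \emph{accuracy} is a number $\eta=e^{-CL}$ with $C$ a positive constant. Bounds on sparsity and cost may depend on $C$. In contrast, $O^*(\eta)$ means $e^{O(L)}\eta$ with an implied constant that does \emph{not} depend on any accuracy.

\subsection{Functions of the Hamming weight}
Functions such as $\one[|z|=j]$ are not sparse. We replace them by sparse functions that approximately obey the same recursion, with an error that is certified by a sum of squares.

\begin{definition}
An \emph{$\eta$-tracker} of $F:\{0,\dots,n\}\to\RR$ is a family of sparse functions $F_{i,u}$, for $0\le i\le n$ and $0\le u\le n-i$, such that $F_{0,u}$ is the constant $F(u)$ and
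\[
\big|F_{i,u}-(1-z_i)F_{i-1,u}-z_iF_{i-1,u+1}\big|\cle\eta\qquad(i\geq1).
\]
We call $F_{n,0}$ an \emph{$\eta$-proxy} for $F$. We call $F$ \emph{admissible} if $|F|\le e^{O(L)}$ and $F$ has an $\eta$-tracker for every accuracy $\eta$.
\end{definition}

If the functions $F(z_1+\dots+z_i+u)$ are sparse, they form a $0$-tracker, with proxy $F(|z|)$. This applies to the indicator of a parity class, and to polynomials of degree $D$ when $\binom n{\le D}\le e^{O(L)}$.

\begin{lemma}\label{lem:calculus}
The members of an $\eta$-tracker satisfy $|F_{i,u}|\cle n^{O(1)}(\max|F|+\eta)$.

Let $P$ be a polynomial of bounded degree with $e^{O(L)}$ terms and coefficients of size $e^{O(L)}$. Let $X_1,X_2,\dots$ be $\eta$-proxies for admissible functions $F_1,F_2,\dots$. Then $P(X_1,X_2,\dots)$ is an $O^*(\eta)$-proxy for $P(F_1,F_2,\dots)$. In particular, if $P(F_1,F_2,\dots)=0$, then $|P(X_1,X_2,\dots)|\cle O^*(\eta)$.
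\end{lemma}

\begin{proof}
Put $F'_{i,u}=(1-z_i)F_{i-1,u}+z_iF_{i-1,u+1}$ and $V_i=\sum_uF_{i,u}^2$. Then
\[
\sum_u(F'_{i,u})^2=V_{i-1}-(1-z_i)F_{i-1,n-i+1}^2-z_iF_{i-1,0}^2\cle V_{i-1}.
\]
Also $F_{i,u}^2\cle(1+1/n)(F'_{i,u})^2+(n+1)\eta^2$. Hence $V_i\cle(1+1/n)V_{i-1}+(n+1)^2\eta^2$. A positive linear combination of these relations gives the first claim.

Linear combinations of trackers are trackers. Since $z_i\in\{0,1\}$, the operation $F\mapsto F'$ is multiplicative. So the error in the recursion for a product is $(F-F')G+F'(G-G')$, which the first claim bounds by $O^*(\eta)$. The last assertion is the first claim applied to the zero function.
\end{proof}

Note also that changing the values of $F$ by at most $\eta$ turns an $\eta$-tracker into a $2\eta$-tracker.

The basic admissible functions are exponentials. To track them we use the generator of \cite{INW94}, reduce its error by Richardson iteration as in \cite{CDRST,PV21,Hoz21}, and choose the seeds along an expander walk. The walk is analyzed by the argument of Rozenman and Wigderson described in \cite{TS17}. Our task is to check that each step has a certificate of small cost.

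\begin{lemma}\label{lem:gen}
Let $\Omega$ be a set of size $e^{O(L)}$, and let $\eta$ be an accuracy. There are signed measures $\mu_i$ on $\Omega^i$ such that, for every $f:\Omega\to\{\pm1\}$ with mean $\rho$, the functions
\[
b_i=\int\prod_{i'\le i}f(\omega_{i'})^{z_{i'}}\,d\mu_i(\omega)
\]
are sparse and satisfy $b_0=1$ and $|b_i-\rho^{z_i}b_{i-1}|\cle\eta$. Thus $(\rho^ub_i)$ is an $\eta$-tracker of $u\mapsto\rho^u$, with $0^0=1$. The measures have total variation $e^{O(L)}$. If $|\Omega|\le n$, their supports have size $e^{O(L)}$. These bounds may depend on the accuracy.
\end{lemma}

\begin{proof}
Let $\lambda=n^{-C_0}$ for a large absolute constant $C_0$. On any number of vertices there is a regular multigraph of degree $n^{O(1)}$ whose walk matrix is within $\lambda$ of the averaging operator in norm. One may take a power of a bounded-degree expander \cite{HLW06}. Adding unused variables, assume that $n$ is a power of two. Write
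\[
\chi^\omega_{ab}=\prod_{a<i\le b}f(\omega_i)^{z_i},\qquad m_i=\rho^{z_i}=\EE_{\omega_i}f(\omega_i)^{z_i}.
\]
Each $\chi^\omega_{ab}$ is a character, and $|m_i|\cle1$.

\emph{Polynomially small error.} We define a multiset $\mathcal S_I\subseteq\Omega^I$ for each dyadic interval $I$. For a singleton take $\Omega$. Otherwise identify the multisets of both halves with the vertices of an expander, and concatenate strings along its directed edges. The marginals are uniform, and $\mathcal S=\mathcal S_{[n]}$ has size $|\Omega|n^{O(\log n)}$. Put $B_{ab}=\EE_{\omega\in\mathcal S}\chi^\omega_{ab}$ and $D_{ab}=B_{ab}-m_bB_{a,b-1}$.

We claim that $D_{ab}^2\cle8(|I|-1)\lambda^2$ whenever $\emptyset\neq(a,b]\subseteq I$. For singletons $D_{ab}=0$. By induction it remains to treat $a<c<b$, where $c$ is the midpoint of $I$. The spectral bound is a psd quadratic form in characters, and characters have square $1$. So it gives $|B_{ab'}-B_{ac}B_{cb'}|\cle\lambda$ for $b'\in\{b-1,b\}$. Thus $|D_{ab}-B_{ac}D_{cb}|\cle2\lambda$. Since $B_{ac}^2\cle1$, we get $D_{ab}^2\cle2D_{cb}^2+8\lambda^2$. The claim follows, and the costs only add along the induction.

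\emph{Error reduction.} Index rows and columns by $0,\dots,n$. Define $\Lambda$ by $(\Lambda v)_0=v_0$ and $(\Lambda v)_i=v_i-m_iv_{i-1}$. Let $B(\omega)$ be lower triangular with $(b,a)$ entry $\chi^\omega_{ab}$. Then $R(\omega)=I-\Lambda B(\omega)$ is strictly lower triangular, and its mean over $\mathcal S$ has entries $-D_{ab}$. Let $p$ be the least even integer with $n^{-p}\le\eta^2$, and let $\omega^1,\dots,\omega^p$ be a stationary walk on an expander with vertex set $\mathcal S$. Put
\[
(b_i)_i=\EE\sum_{j=1}^pB(\omega^j)R(\omega^{j-1})\cdots R(\omega^1)e_0 .
\]
The sum telescopes after multiplication by $\Lambda$:
\[
\Lambda(b_i)_i=e_0-\EE\,R(\omega^p)\cdots R(\omega^1)e_0 .
\]
In particular $b_0=1$. The $(b,a)$ entry of $B(\omega)$ or $R(\omega)$ has at most two Fourier coefficients. It is the integral of $\chi_{ab}$ against a signed measure on $\Omega^{(a,b]}$ that is independent of $f$, has variation at most $2$, and has at most $|\Omega|$ atoms. There are $|\mathcal S|n^{O(p)}$ walks, and $n^p=e^{O(L)}$. Expanding the products therefore gives measures $\mu_i$ with the stated size and sparsity bounds.

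It remains to certify the error. Let $u_j(\omega)=\EE[R(\omega^j)\cdots R(\omega^1)e_0\mid\omega^j=\omega]$, and $u_0=e_0$. By the same count, all entries of the $u_j$ are sparse, uniformly in $j\le p$. We have $u_j=\mathbf R\mathbf Wu_{j-1}$, where $\mathbf R=\bigoplus_\omega R(\omega)$ and $\mathbf W$ is the walk operator. Write $\mathbf W=\mathbf J+\mathbf E$, where $\mathbf J$ averages over $\omega$ and $\|\mathbf E\|\le\lambda$.

For a vector $v$ of sparse functions put $\|v\|^2=\EE_\omega\sum_av_a(\omega)^2$, which is a function of $z$. Cauchy--Schwarz and the bounds on the entries give
\[
\|\mathbf Rv\|^2\cle4(n+1)^2\|v\|^2,\qquad\|\mathbf J\mathbf R\mathbf Jv\|^2\cle8(n+1)^3\lambda^2\|v\|^2 .
\]
The norm bounds for the constant operators $\mathbf W,\mathbf J,\mathbf E$ are psd quadratic forms in $v$. Since $\mathbf W\mathbf R\mathbf W=\mathbf J\mathbf R\mathbf J+\mathbf E\mathbf R\mathbf J+\mathbf W\mathbf R\mathbf E$, a large $C_0$ gives $\|u_{j+2}\|^2\cle n^{-2}\|u_j\|^2$. Adding multiples of these relations gives $\|\mathbf Ju_p\|^2\cle n^{-p}\le\eta^2$, as required.
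\end{proof}

Write $\one_j$ for the indicator function of $u=j$.

\begin{lemma}\label{lem:adm}
Let $T=O(L)$ be an integer, and let $|F|\le e^{O(L)}$. Suppose that $F(u)=c\prod_i(u-c_i)^{-\theta_i}$ for $u\ge T$, where $c\ge0$, $c_i<T$ and $\theta_i>0$. Then $F$ is admissible. In particular, $\one_j$ is admissible for $j=O(L)$.
\end{lemma}

\begin{proof}
For $\rho\in[-1,1]$ the function $\rho^u$ is admissible, by Lemma~\ref{lem:gen} and rounding $\rho$ to within $\eta/n$.

Next consider $\one_j$. Take an integer $D=O(L)$ with $D\ge\max(2j,\log(1/\eta))$. For the nodes $0,1/D,\dots,1$, let $a_i$ be the coefficient of $x^j$ in the $i$-th Lagrange polynomial. Then
\[
\sum_i|a_i|\le\sum_i\frac{2^DD^D}{i!\,(D-i)!}\le11^D,
\]
and $\sum_ia_i(i/D)^u=\one_j(u)$ for $u\le D$. So $900^{j-u}\sum_ia_i(i/D)^u$ differs from $\one_j$ by at most $(11/30)^D\le\eta$ everywhere. Tracking its exponentials accurately enough shows that $\one_j$ is admissible.

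For $\rho\in[0,1]$ consider $\one[u\ge T]\rho^{u-T}$. If $\rho\ge1/2$, it equals $\rho^{u-T}-\sum_{j<T}\rho^{j-T}\one_j$. If $\rho<1/2$, it is within $\eta$ of a combination of the $\one_j$ with $j\le T+O(\log(1/\eta))$. So it is admissible, uniformly in $\rho$.

By the gamma integral, on $u\geq T$ each $(u-c_i)^{-\theta_i}$ is a positive mixture of the functions $\rho^{u-T}$. Hence so is $F$, and the total mass is $F(T)$. By Carath\'eodory's theorem $n+1$ values of $\rho$ suffice. The values of $F$ below $T$ are supplied by indicators.
\end{proof}

\subsection{Certificates at a zero}
Proxies have small absolute errors. Where $h$ vanishes or nearly vanishes we need errors that vanish as well. In this subsection fix an integer $j\le n$ with $j=O(L)$, and put $s=|z|-j$. Call $j$ \emph{shallow} if $\binom n{\le j}\le e^{C_1L}$, where $C_1$ is a sufficiently large absolute constant.

\begin{lemma}\label{lem:hash}
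There is an admissible $V$ with $V(j)=1$ such that, for every accuracy $\eta$, some $\eta$-proxy $W$ for $V$ satisfies $|sW|\cle Ks^2$. Here $1\le K\le e^{O(L)}$ may depend on $\eta$. If $j$ is shallow, we can take $V(u)=\binom uj$ and $W=V(|z|)$.
\end{lemma}

\begin{proof}
Suppose $w$ is a sparse $0/1$-valued function with $sw=w\sum_i\zeta_i$, for a list of at most $2n$ sparse $0/1$-valued functions $\zeta_i$. Then $sw$, $(s^2-s)w$ and $s^2(1-w)$ are all $\cge0$. Hence $|sw|\cle s^2$.

This applies to every monomial $z_{i_1}\cdots z_{i_j}$. Summing over them settles the shallow case.

Otherwise $j\geq1$. A string $\omega\in[j]^n$ sorts the coordinates into $j$ buckets. Let $w_\omega$ indicate that $z$ has odd weight in every bucket. It has at most $2^j$ Fourier coefficients. Let $\zeta_i$ indicate that $z_i=1$ and that an odd number of earlier coordinates in the same bucket equal $1$. Then $sw_\omega=2w_\omega\sum_i\zeta_i$, so $|sw_\omega|\cle s^2$. For $A\subseteq[j]$, let $f_A$ be $-1$ on $A$ and $1$ elsewhere. We have
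\[
w_\omega=2^{-j}\sum_{A\subseteq[j]}(-1)^{|A|}\prod_if_A(\omega_i)^{z_i}.
\]
Apply Lemma~\ref{lem:gen} with $\Omega=[j]$ and accuracy $e^{-j}\eta$. Then $W=\frac{j^j}{j!}\int w_\omega\,d\mu_n$ is an $\eta$-proxy for
\[
V(u)=\frac{j^j}{j!}\,2^{-j}\sum_{A\subseteq[j]}(-1)^{|A|}(1-2|A|/j)^u .
\]
This is $j^j/j!$ times the probability that $u$ random balls leave all $j$ buckets odd. So $V(j)=1$. The bounds on the support and variation of $\mu_n$ give $|sW|\cle Ks^2$.
\end{proof}

The two cases mirror the gap between exactly and approximately balanced hash families found by Alon and Gutner \cite{AG09}.

\begin{lemma}\label{lem:local}
Let $a\ge0$, $b$ and $c$ be real numbers of size $e^{O(L)}$. Assume that $j$ is shallow or that $b^2\le e^{O(L)}a$. Define $F(j)=c$ and
\[
F(u)=\frac a{(u-j)^2}+\frac b{u-j}\qquad(u\ne j).
\]
Then for every accuracy $\eta$, some $\eta$-proxy $Y$ for $F$ satisfies $a+bs\cge s^2(Y-\eta)$.
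\end{lemma}

\begin{proof}
We first show that every $\eta'$-proxy $w$ for $\one_j$ satisfies
\begin{equation}\label{eq:relative}
|s^2w|\cle O^*(\eta')\,s^2 .
\end{equation}
Take $W,K$ from Lemma~\ref{lem:hash} at accuracy $\eta'$, and let $w'$ be an $(\eta'/K)$-proxy for $\one_j$. By Lemma~\ref{lem:calculus}, $|w-Ww'|\cle O^*(\eta')$ and $|sw'|\cle O^*(\eta'/K)$. Now \eqref{eq:relative} follows from
\[
s^2w=s^2(w-Ww')+(sW)(sw').
\]

Choose an accuracy $\eta_0$ much smaller than $\eta$, and then $\eta_1$ much smaller than $\eta_0$. Take new $W,K$ at accuracy $\eta_1$. Let $g(u)=1/(u-j)$ for $u\neq j$, and $g(j)=0$. By Lemma~\ref{lem:adm}, $g$ has an $(\eta_1/K)$-proxy $X$. Then $w=1-sX$ is an $O^*(\eta_1/K)$-proxy for $\one_j$, and so is $w^2$. The function $Y=aX^2+bX+cw$ is an $\eta$-proxy for $F$, and
\begin{equation}\label{eq:three}
a+bs-s^2Y=a(2w-w^2)+bsw-cs^2w .
\end{equation}
The last term is $\cge-O^*(\eta_1)s^2$, by \eqref{eq:relative}.

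For the middle term write $sw=sWw^2+sw(1-Ww)$. By \eqref{eq:relative},
\[
|sWw^2|\cle Ks^2w^2\cle O^*(\eta_1)s^2 .
\]
If $j$ is not shallow, use $|w(1-Ww)|\cle O^*(\eta_1)$ and $|bs|\cle b^2+s^2$, together with $b^2\le e^{O(L)}a$. If $j$ is shallow, then $W=1+sV_1(|z|)$ for an admissible polynomial $V_1$. In that case $sw(1-Ww)=s^2w\,(X-V_1(|z|)w)$, and \eqref{eq:relative} applies again. Either way,
\[
bsw\cge-O^*(\eta_1)(a+s^2).
\]

For the first term, Lemma~\ref{lem:calculus} gives $|X|\cle K_0$ with $1\le K_0=n^{O(1)}$. Hence $1=(w+sX)^2\cle2K_0^2(w^2+s^2)$. Since also $|w-w^2|\cle O^*(\eta_1)$,
\[
2w-w^2\cge\eta_0w^2-O^*(\eta_1)\cge\frac{\eta_0}{2K_0^2}-\eta_0s^2-O^*(\eta_1).
\]
Altogether \eqref{eq:three} is $\cge a\big(\eta_0/(2K_0^2)-O^*(\eta_1)\big)-O^*(\eta_0)s^2$. By our choice of $\eta_0$ and $\eta_1$ this is $\cge-\eta s^2$.
\end{proof}

\subsection{Polynomials with roots at one end}
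Let $\mathcal T$ be the set of even integers, or of odd integers, in $[0,n]$. Let $\pi$ be the indicator of $|z|\in\mathcal T$.

\begin{proposition}\label{prop:end}
Let $f$ be a real polynomial of degree $D\geq1$ with positive leading coefficient. Assume that $f\ge0$ on $\mathcal T$, that $\max_{\mathcal T}f=1$, and that:
\begin{itemize}
\item[(i)] $\binom n{\le D}\le e^{O(L)}$;
\item[(ii)] all roots of $f$ have real part less than $T$, where $0\le T=O(L)$ and $T+D\le n/10$;
\item[(iii)] every $j\in\mathcal T$ is shallow or satisfies $f'(j)^2\le e^{O(L)}f(j)$.
\end{itemize}
Then $\pi f(|z|)\cge0$.
\end{proposition}

\begin{proof}
Let $Z$ consist of $D$ points of $\mathcal T$ at which $f$ is smallest. By (ii), $f$ is increasing on $[T,\infty)$ and all its derivatives are nonnegative there. So $Z\subseteq[0,T+2D)$.

By Lagrange interpolation, $\max_{[0,n]}|f|$ is at most $(2n)^D/D!=e^{O(L)}$ times the maximum of $|f|$ on any $D+1$ integers in $[0,n]$. It follows that $f\ge e^{-O(L)}$ on $\mathcal T\setminus Z$. It also follows that $|f|$, and hence $|f'|$ by Markov's inequality, is at most $e^{O(L)}$ on $[0,n]$.

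Put $q(u)=\frac1{D!}\prod_{j\in Z}(u-j)$ and $q_j=q/(u-j)$. The partial fraction expansion of $f/q^2$ reads
\[
f=\sum_{j\in Z}q_j^2\,\big(a_j+b_j(u-j)\big),\qquad
a_j=\frac{f(j)}{q_j(j)^2},\qquad
b_j=\frac{f'(j)-2f(j)q_j'(j)/q_j(j)}{q_j(j)^2}.
\]
Here $2^{-D}/D\le|q_j(j)|\le e^{O(L)}$ and $|q_j'(j)/q_j(j)|\le D$. So each pair $a_j,b_j$ satisfies the hypotheses of Lemma~\ref{lem:local}. Let $R$ be the sum of the corresponding functions $F$, with the constants $c$ chosen so that $R=1$ on $Z$. Off $Z$ we have $R=f/q^2$. Multiply the conclusions of that lemma by $q_j(|z|)^2$ and add. For every accuracy $\eta$, this gives an $\eta$-proxy $Y$ for $R$ with
\begin{equation}\label{eq:reduce}
f(|z|)\cge q(|z|)^2\,(Y-\eta).
\end{equation}

The advantage is that $R\ge e^{-O(L)}$ on $\mathcal T$, so absolute errors are now harmless. Let $U$ be the least element of $\mathcal T$ with $U\ge T+2D$. Choose $\delta=e^{-O(L)}$, independently of $\eta$, so that $R\ge\delta$ on $\mathcal T$ and $f(U)-\delta q(|z|)^2\cge0$. The latter is possible by Lemma~\ref{lem:calculus}. Newton's formula gives $f(u)=\sum_{i=0}^D\nu_i\binom{u-U}i$, with $\nu_0=f(U)$ and $0\le\nu_i\le e^{O(L)}$. Define
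\[
H_i(u)=\binom{u-U}i^{1/2}\frac1{q(u)}\quad\text{for }u\ge U+i,\qquad H_i(u)=0\quad\text{otherwise}.
\]
Each $H_i$ is the polynomial $\binom{u-U}i$ times a function covered by Lemma~\ref{lem:adm}, so it is admissible. On $\mathcal T$ we have
\[
R-\delta=\sum_{j\in\mathcal T,\ j<U}(R(j)-\delta)\one_j^2+H_0^2\,\big(f(U)-\delta q^2\big)+\sum_{i=1}^D\nu_iH_i^2 .
\]
Multiply by the indicator of $\mathcal T$ and substitute proxies, using the exact ones for this indicator and for $q$. The right side becomes $\cge0$. So Lemma~\ref{lem:calculus} gives $\pi(Y-\delta)\cge-O^*(\eta)$. Multiplying by $\pi$ and taking $\eta$ small enough, we get $\pi(Y-\eta)\cge0$. Now apply \eqref{eq:reduce}.
\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Write $\ell=\ell(h)$. We may assume that $n$ is large and $d\ge1$. If $d+\ell\ge n/100$, then $\Gamma(h)\ge2^{n/200}$, and the trivial bound $2^n$ suffices. So assume $d+\ell<n/100$.

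Put $f(u)=h(k-u/2)$. Then $M_h=(f(|x\oplus y|))$, where $x,y$ are the incidence vectors of $I,J$. Only even weights occur, and $f\ge0$ on the real interval $[2\ell,2k-2\ell]$.

Let $r_1,\dots,r_d$ be the complex roots of $f$. For real $x$, the mean of $\log^+(d/|\tau-x|)$ over $\tau$ in any interval of length $d$ is at most $2$. So there are $T_0,T_1\in[2\ell+1,2\ell+1+d]$ such that
\begin{equation}\label{eq:cut}
\sum_i\log^+\frac d{|\tau-\re r_i|}\le2d\qquad\text{for }\tau=T_0\text{ and }\tau=n-T_1 .
\end{equation}
Factor $f=f_0\,\sigma f_1$, where
\[
f_0=\prod_{\re r_i<T_0}(u-r_i),\qquad f_1=\prod_{\re r_i>n-T_1}(r_i-u).
\]
The polynomial $\sigma$ is nonnegative on $[T_0,n-T_1]$, and all its real roots lie in the interior of that interval. So it is nonnegative on $\RR$, and hence a sum of squares. It follows that $\sigma(|z|)\cge0$.

We check that $f_0$, unless it is constant, satisfies Proposition~\ref{prop:end} after scaling, with $T=T_0$ and $\mathcal T$ the even integers. The cofactor $g=\sigma f_1$ is positive on $(-\infty,T_0]$, and $f_0$ is positive on $[T_0,\infty)$. So $f_0\ge0$ on $\mathcal T$. Conditions (i) and (ii) are clear. For (iii), let $j\in\mathcal T$.

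If $j\ge T_0$, then \eqref{eq:cut} gives $|f_0'(j)|\le e^{2d}f_0(j)$, which is enough. If $j<T_0$, then \eqref{eq:cut} gives
\[
|g'(j)|\le e^{2d}g(j),\qquad
\frac{\max_{[0,n]}|g|}{g(j)}\le\prod_i\Big(1+\frac n{|T_0-\re r_i|}\Big)\le\Big(\frac{2n}d\Big)^de^{2d}=e^{O(L)} .
\]
By \eqref{eq:Gamma}, either $\binom n{\lfloor j/2\rfloor}\le\Gamma(h)$, so that $j$ is shallow, or $f'(j)^2\le\Gamma(h)f(j)\|h\|$. In the second case, since $\|h\|\le\max_{\mathcal T}f_0\cdot\max_{[0,n]}|g|$,
\[
f_0'(j)^2\le\frac{2f'(j)^2}{g(j)^2}+2e^{4d}f_0(j)^2\le e^{O(L)}f_0(j)\max_{\mathcal T}f_0 .
\]
Thus the matrix $(f_0(|x\oplus y|))$ has psd rank $e^{O(L)}$.

The same argument applies to $f_1(n-u)$, with $z$ complemented, $T=T_1$, and $\mathcal T$ the parity class of $n$. So $M_h$ is an entrywise product of three matrices of psd rank $e^{O(L)}$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Quadratics and multiple zeros}

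\begin{proof}[Proof of Corollary~\ref{cor:quad}]
We have $h=(t-j-\frac12)^2+\varepsilon-\frac14$, and the matrix $(|I\cap J|-j-\frac12)$ has rank at most $n$. This settles $\varepsilon\ge1/4$. For $\varepsilon<1/4$ we have $j\le\ell(h)\le j+1$ and $2\le\|h\|\le n^2$. Moreover $G_j=G_{j+1}=1/(\varepsilon\|h\|)$, and all other $G_i$ are bounded by a constant. Apply Theorem~\ref{thm:main}.
\end{proof}

\begin{example}
Take $j=\lfloor k/2\rfloor-1$. The matrix $\big((|I\cap J|-j-\frac12)^2\big)$ has entries at least $1/4$ and psd rank at most $n$. Subtract any $\delta\in(0,1/4]$ from every entry. The psd rank becomes $2^{\Omega(n)}$, with a constant independent of $\delta$, while the usual rank stays $O(n^2)$. So the upward jumps allowed by lower semicontinuity \cite[Theorem 2.12]{FGPRT} can be exponential under a perturbation of rank one. $\lozenge$
\end{example}

\begin{example}
Let $\log^2n\le j\le k/2-1$ and $s=t-j$. The polynomials
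\[
h_1=s\,(s-\tfrac12),\qquad h_2=s^3(s-\tfrac12)
\]
have the same sign at every real point, so their matrices have the same support. Nevertheless $\log\rankpsd(M_{h_1})=\Theta(j\log(n/j))$, while $\log\rankpsd(M_{h_2})=\Theta(j)$. Only the simple zero contributes to the third term of \eqref{eq:Gamma}. $\lozenge$
\end{example}

\subsection{The price of symmetry}
Call a factorization of $M_h$ \emph{equivariant} if $A_{\tau I}=U_\tau A_IU_\tau^T$ for an orthogonal representation $U$ of the symmetric group. Large gaps between equivariant and general psd lifts are known for the parity polytope \cite{FSP15}. The method of that paper shows that they also occur within the Bose--Mesner algebra.

\begin{example}\label{ex:sym}
Let $h=(t-2)(t-3)$, with $n$ large. Theorem~\ref{thm:main} gives $\rankpsd(M_h)\le n^{O(\log n)}$.

In an equivariant factorization of size $r$, the entries of $I\mapsto A_I^{1/2}$ span an invariant space of dimension at most $r^2$. The functions on $k$-sets split into pairwise non-isomorphic irreducibles $V_0,\dots,V_k$. Here $V_i$ consists of polynomials of degree at most $i$ and has dimension $\binom ni-\binom n{i-1}\ge2^i/(i+1)$ \cite{GM16}. So these entries have degree $O(\log r)$.

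Fix $J$, pair its elements with $k$ points outside $J$, and let $I$ choose one point from each pair. The identity $h(|I\cap J|)=\|B_J^{1/2}A_I^{1/2}\|_F^2$ shows that $(|z|-2)(|z|-3)$ is $O(\log r)$-sos on $\{0,1\}^k$. This function requires degree $\Omega(\sqrt k)$ \cite{LPWY}. Hence $r\ge\exp(\Omega(\sqrt n))$. $\lozenge$
\end{example}

\section{Open questions}\label{sec:open}

\subsection{The polynomial range}
The factor $n^{\log n}$ in Theorem~\ref{thm:main} comes from the size of the multiset $\mathcal S$ in Lemma~\ref{lem:gen}.

\begin{problem}
Is $\rankpsd(M_h)\le\Gamma(h)^{O(1)}$ for all $h$?
\end{problem}

\subsection{Other schemes}
Our upper bound uses that, for $k=\lfloor n/2\rfloor$, both very large and very small intersections correspond to small Hamming distances, the latter after complementation. For $k=n/3$, say, this fails for small intersections.

\begin{problem}
Find the analogue of \eqref{eq:Gamma} for $J(n,k)$ with general $k$, and for the Grassmann schemes.
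\end{problem}

\end{document}
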